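\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\NI}{\mathrel{|}\joinrel\sim}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Piv}{\mathrm{Piv}}
\title{Retractions and Rationality Postulates:\\
A Trichotomy for Finite Preferential Models\\
and Randomly Ordered Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonmonotonic reasoner must sometimes take back a conclusion.
Kraus, Lehmann and Magidor recommended some of their rules on the ground that
they keep such updating small. We measure this effect and determine which
postulates have it. The reasoner is a finite preferential model with $N$
states. It receives $n$ arbitrary facts in uniformly random order, and we count
the expected number of facts that make it retract. A postulate is any Boolean
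combination of schematic conditional assertions, required to hold in every
context. For every set of postulates, the worst case over models and facts is
either $O(\log^2 N\log n)$, or between $\min(n,\lfloor\sqrt N\rfloor-1)$ and
$O(\sqrt N\log^2N\log n)$, or of the order of $\min(n,N)$. All three cases
occur. Four explicit sequences of models, one of which comes from
circumscription, determine the case, and for finite sets of postulates the case
is decidable. The first case holds exactly when the postulates imply, in finite
models, one of a sequence of weakenings of Monotonicity introduced here.
Horn postulates fall in the last case unless they force monotonicity.
Negation Rationality gives $O(\log M\log n)$, where $M$ is the number of worlds,
and Rational Monotonicity cannot in general improve this order of magnitude.
\end{abstract}

\section{Introduction}

\subsection{The cost of nonmonotonicity}
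A reasoner who jumps to conclusions pays for it later: some new fact arrives,
an old conclusion has to go, and whatever was built on it has to be examined
again. One would like this to be rare.

S.~Kraus, D.~Lehmann and M.~Magidor \cite{KLM} appeal to this wish twice.
In their section~3.1 they defend {\bf Cut} and {\bf Cautious Monotonicity} as a
way to reduce updating, and in their section~5.4 they say the same of
{\bf Rational Monotonicity}. In the latter section they also hold that their
system {\bf P} needs no further rule of Horn form, but that it tolerates
irrational reasoners. Against those they propose three non-Horn rules. In
increasing order of strength these are {\bf Negation Rationality},
{\bf Disjunctive Rationality} and {\bf Rational Monotonicity}. Circumscription,
they observe, violates even the first.

The case made for these rules rests on examples and on the effect of a single
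new fact. It leaves open how much updating a rule saves over a long sequence of
facts, and whether some other rule would save as much. These are the questions
of this paper. We shall ask them of all postulates at once.

\subsection{Rationality postulates and updating}
Our reasoners are finite preferential models. A fact causes a {\em retraction}
if some formula was a plausible consequence of what was known before its
arrival and is not one afterwards. An adversary who chooses both the facts and
their order obtains $N-1$ retractions from a chain of $N$ distinct worlds, by
excluding them from the bottom up, although a chain satisfies all the rules
named above. We therefore let the adversary choose $n$ facts, with full
knowledge of the model, and present them in uniformly random order. This covers
independent observations from any distribution. Nothing is assumed about how
well the preferences of the reasoner fit the facts.

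We introduce rules of $k$-{\bf Monotonicity}, $k=1,2,\ldots$, of decreasing
strength. The {\em degree} $d$ of a model is the number of those rules that it
violates. Theorem~\ref{th:degree} says that the degree determines the largest
expected number $u$ of retractions, up to logarithmic factors, as soon as
$n\ge d$. For a model with $N$ states,
\[ \min(d,n)\ \le\ u\ \le\ 2+52\,d\,\ln^2(2N)\,\ln n . \]

The main result is theorem~\ref{th:main}. Add to {\bf P} any set of postulates,
each required to remain true under any additional assumption, and consider the
worst model with at most $N$ states. For $n=N$, its expected number of
retractions is either $O(\log^3N)$, or $\sqrt N$ up to logarithmic factors, or
linear in $N$. No set of postulates yields $N^{1/3}$, or $N^{2/3}$, or
$2^{\sqrt{\log N}}$. The reason is structural: postulates that do not bound the
degree must hold in one of four explicit sequences of models
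(theorem~\ref{th:four}). The first sequence extends the example on
circumscription given in \cite{KLM}.

Since $N$ is typically exponential in the number of propositional variables,
the gap between the first case and the other two is an exponential one.
The system {\bf P} is on the wrong side of it, and no Horn postulate helps
unless it abolishes nonmonotonicity (corollary~\ref{co:horn}). On the other
hand, {\bf Negation Rationality} gives the bound $O(\log M\log n)$, where $M$
counts worlds and not states (theorem~\ref{th:nr}). Even chains may require that
many retractions (theorem~\ref{th:sharp}). In this sense the weakest of the
three rules already secures the benefit claimed for the strongest.

\subsection{Earlier work}
The three rules have been studied mainly through their models: see \cite{LM}
for {\bf Rational Monotonicity}, \cite{Freund} for {\bf Disjunctive
Rationality} and \cite{FL} for {\bf Negation Rationality}. Stronger non-Horn
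rules are compared in \cite{BMP}. Our lemma~\ref{le:keys} is a simple finite
statement in the spirit of \cite{FL}, and we claim no novelty for it. We know of
no earlier classification of postulates by the expected number of retractions.

Counting retractions is familiar in formal learning theory. K.~Kelly
\cite{Kelly} uses worst-case counts to justify a preference for simple
theories. The ability of revision methods to converge to the truth is studied
in \cite{BGS} and \cite{BCGV}. These works evaluate methods of finding the true
hypothesis, whereas we bound the updating of every reasoner that obeys given
postulates.

Two of our probabilistic tools are borrowed. Formula (\ref{eq:back}) below is
backwards analysis, a form of the sampling lemma of B.~G\"artner and E.~Welzl
\cite{GW}. That lemma is applied in \cite{GMRS} to violator spaces, whose
locality axiom amounts to {\bf Cut} and {\bf Cautious Monotonicity}. The bounds
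obtained there count all changes, and depend on the size of a largest
irredundant set of facts, which is unbounded even for monotonic reasoners.
The estimate for a linear order, at the end of the proof of
theorem~\ref{th:nr}, is the Occam's razor argument of \cite{BEHW}.

We shall also use the finite Ramsey theorem, K\"onig's lemma, Hoeffding's
inequality, and Tur\'an's theorem in the following form: a graph with $v\ge1$
vertices and $e$ edges has an independent set of at least $v^2/(2e+v)$ vertices.

\subsection{Plan of this paper}
Section~\ref{sec:lan} defines retractions and postulates.
Section~\ref{sec:kmon} presents $k$-{\bf Monotonicity} and relates the degree to
retractions. Section~\ref{sec:nr} treats {\bf Negation Rationality} and shows
that the logarithmic factors are needed. Section~\ref{sec:four}, which uses no
probability, describes the models of large degree. Section~\ref{sec:class} puts
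the two halves together.

\section{The language, models and postulates}
\label{sec:lan}

\subsection{Our language}
The language is propositional, with infinitely many variables, and a world is a
truth assignment. A {\em model} will always be a finite preferential model
$W=\langle S,l,\prec\rangle$. Here $S$ is a finite non-empty set of states, $l$
labels each state with a world, and $\prec$ is a strict partial order on $S$.
Several states may have the same label. We call $\Omega=l(S)$ the set of worlds
of $W$. Every subset of $\Omega$ is defined, within $\Omega$, by a formula, and
we shall identify a formula with the subset it defines.

For $A\subseteq\Omega$, let $C(A)$ be the set of labels of the minimal states of
$l^{-1}(A)$. Its elements are the {\em normal} worlds of $A$. The assertion
$\alpha\NI\beta$ holds iff $C(\alpha)\subseteq\beta$. The set $C(A)$ is
non-empty when $A$ is, and
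\begin{align}
x\in A\subseteq B \text{ and } x\in C(B) &\ \Longrightarrow\ x\in C(A),
\label{eq:H}\\
C(B)\subseteq A\subseteq B &\ \Longrightarrow\ C(A)=C(B). \label{eq:cum}
\end{align}
The first property is immediate. The second expresses {\bf Cut} and
{\bf Cautious Monotonicity}, and holds because every non-minimal state of
$l^{-1}(B)$ lies above a minimal one.

\begin{definition}
A set $A\subseteq\Omega$ {\em blocks} a world $x\in\Omega$ iff
$x\notin C(A\cup\{x\})$. A world is {\em free} iff no set blocks it.
\end{definition}

By (\ref{eq:H}), a superset of a blocking set is blocking, and the free worlds
are those of $C(\Omega)$. We shall use this without mention.

\subsection{Retractions}
Let $\varphi_1,\ldots,\varphi_n$ be formulas, not necessarily distinct, called
{\em facts}. Suppose they arrive in some order, and let $A_t$ be the conjunction
of the first $t$ of them, with $A_0=\Omega$.

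\begin{definition}
Step $t$ is a {\em retraction} iff there is a formula $\beta$ such that
$A_{t-1}\NI\beta$ holds and $A_t\NI\beta$ does not. We denote by $u(W,n)$ the
maximum, over all lists of $n$ facts, of the expected number of retractions
when the order of arrival is uniformly random.
\end{definition}

So step $t$ is a retraction iff some world {\em enters}, i.e.\ belongs to
$C(A_t)\setminus C(A_{t-1})$. By (\ref{eq:H}), a normal world stays normal until
a fact excludes it. Each world therefore enters at most once, and
\begin{equation}
u(W,n)\le\min(n,|\Omega|). \label{eq:triv}
\end{equation}

\subsection{Postulates and minors}
\begin{definition}
\label{def:post}
A {\em postulate} is a Boolean combination of assertions whose formulas are
built from schematic letters by the classical connectives. A model {\em obeys}
it iff it is true whenever formulas are substituted for the letters and one and
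the same formula $\delta$, the {\em context}, is conjoined to all antecedents.
\end{definition}

The context expresses that a principle of reasoning stays in force after
something has been learned. For the rules of {\bf P} and the three rationality
rules it adds nothing, since it can be absorbed in the letters.

A model may be simplified by {\em discarding} worlds and by {\em merging}
worlds. Let $h$ map a non-empty set $\Delta\subseteq\Omega$ to worlds. The model
$W^h$ has the states whose labels are in $\Delta$, with the same order and with
the labeling $h\circ l$. Its normal worlds are given by
$C^h(A)=h(C(h^{-1}(A)))$. In particular, $h$ maps the worlds of $C(\Delta)$ to
free worlds. If $x$ is not merged with any other world, then $A$ blocks $h(x)$
iff $h^{-1}(A)$ blocks $x$.

\begin{definition}
Two models are {\em equivalent} iff some bijection between their sets of worlds
carries one operation $C$ to the other. A {\em minor} of $W$ is a model
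equivalent to some $W^h$.
\end{definition}

Equivalent models need not have the same number of states. A minor of a minor
is a minor.

\begin{lemma}
\label{le:minor}
A postulate obeyed by $W$ is obeyed by all its minors.
\end{lemma}
\begin{proof}
Obedience depends only on $C$. Given sets for the letters and the context in
$W^h$, use their inverse images in $W$. The new context is included in $\Delta$,
where $h^{-1}$ commutes with the Boolean operations. Since $C^h(A)\subseteq B$
iff $C(h^{-1}(A))\subseteq h^{-1}(B)$, all assertions keep their truth values.
\end{proof}

\section{$k$-Monotonic reasoning}
\label{sec:kmon}

\subsection{The rule of $k$-Monotonicity}
For $k\ge1$, consider the following postulate.
\begin{equation}
\frac{\alpha\wedge\bigwedge_{j\ne i}\varphi_j\NI\gamma_i
      \ \text{ for every } i\le k}
     {\alpha\wedge\varphi_i\NI
      (\varphi_1\wedge\cdots\wedge\varphi_k)\rightarrow\gamma_i
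      \ \text{ for some } i\le k}
\quad (k\text{-{\bf Monotonicity}})
\end{equation}
For $k=1$ this is equivalent to {\bf Monotonicity}. In general, suppose each
conclusion $\gamma_i$ withstands all the facts other than $\varphi_i$. The rule
denies that every $\varphi_i$, on its own, can make normal a counter-example to
$\gamma_i$ that is compatible with all the facts.

An example may help. A painting hangs in one of $k$ rooms. Whichever the room,
it is normally genuine, and we do not compare different rooms. The fact
$\varphi_i$ says that {\em if it is in room $i$, it is a forgery}. Each of these
facts makes us give up a conclusion, namely that {\em it is not a forgery
hanging in room $i$}, and the rule is violated. A reasoner who prefers every
genuine case to every forgery just crosses off one room after another, and
retracts only at the last fact.

\begin{definition}
A {\em $k$-system} consists of pairwise disjoint sets
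$A,Y_1,\ldots,Y_k\subseteq\Omega$ and of worlds $x_1,\ldots,x_k\in A$ such that,
for every $i$, the set $A\cup Y_i$ blocks $x_i$ and the set
$A\cup\bigcup_{j\ne i}Y_j$ does not. The {\em degree} of a model is the largest
$k$ for which it has a $k$-system, or $0$ if it has none.
\end{definition}

The worlds $x_i$ are distinct, since $A\cup Y_i$ blocks $x_i$ and no other
$x_j$. Dropping some of the indices leaves a system.

\begin{lemma}
\label{le:system}
A model obeys $k$-{\bf Monotonicity} iff its degree is less than $k$.
\end{lemma}
\begin{proof}
A $k$-system refutes the rule: take $\alpha=A\cup\bigcup_jY_j$,
$\varphi_i=\Omega\setminus Y_i$ and $\gamma_i=\Omega\setminus\{x_i\}$.
Conversely, suppose an instance fails, the context being absorbed in $\alpha$.
Put $A=\alpha\wedge\bigwedge_j\varphi_j$ and
$Y_i=\alpha\wedge\neg\varphi_i\wedge\bigwedge_{j\ne i}\varphi_j$.
For each $i$ there is a world $x_i\in A\cap C(\alpha\wedge\varphi_i)$ that
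falsifies $\gamma_i$. By the $i$-th premise, $A\cup Y_i$ blocks it. The set
$A\cup\bigcup_{j\ne i}Y_j$ is included in $\alpha\wedge\varphi_i$ and therefore
does not.
\end{proof}

\subsection{Characterization of the number of retractions}
\label{subsec:count}
Fix a model with $N$ states and degree $d$, and a list of $n$ facts. For a state
$s$, let $F(s)$ be the set of indices of the facts that are false in $l(s)$.
For $T\subseteq\{1,\ldots,n\}$, let $A_T=\bigwedge_{i\in T}\varphi_i$ and
\[ \Piv(T)=\{i\in T\mid C(A_T)\not\subseteq C(A_{T\setminus\{i\}})\}. \]
These are the facts of $T$ that would cause a retraction if they came last.

\begin{definition}
The set $T$ {\em clears} the state $s$ iff $T$ meets $F(s')$ for every
$s'\prec s$. In this case, an index $i$ is {\em critical} for $s$ iff
$T\cap F(s')=\{i\}$ for some $s'\prec s$. We denote by $w(T)$ the largest number
of critical indices of a state cleared by $T$.
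\end{definition}

\begin{lemma}
\label{le:piv}
For every $T$, $|\Piv(T)|\le 2\,d\,w(T)$.
\end{lemma}
\begin{proof}
Suppose $\Piv(T)$ is not empty. For $i\in\Piv(T)$, choose
$x_i\in C(A_T)\setminus C(A_{T\setminus\{i\}})$ and a state $s_i$, labeled
$x_i$, that is minimal in $l^{-1}(A_T)$. Then $T$ clears $s_i$. The index $i$ is
critical for $s_i$, since $s_i$ is not minimal in
$l^{-1}(A_{T\setminus\{i\}})$. Join two distinct indices $i,j\in\Piv(T)$ by an
edge if $j$ is critical for $s_i$ or $i$ is critical for $s_j$. There are at
most $(w(T)-1)|\Piv(T)|$ edges. By Tur\'an's theorem there is an independent set
$I$ with $|I|\ge|\Piv(T)|/(2w(T))$.

Put $A=A_T$ and $Y_i=A_{T\setminus\{i\}}\setminus A_T$ for $i\in I$. These sets
are pairwise disjoint, and $A\cup Y_i$ blocks $x_i$. No state below $s_i$ has
its label in $A$. None has its label in $Y_j$ for $j\in I\setminus\{i\}$, since
$j$ would then be critical for $s_i$. We have found an $|I|$-system, and so
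$|I|\le d$.
\end{proof}

For particular sets $T$, the number $w(T)$ may be almost $N$. The next lemma
shows that this is rare. Let $T_p$ contain each index independently with
probability $p$, where $0<p<1$, and put $\lambda=\ln(2N)$.

\begin{lemma}
\label{le:tail}
$\Ex\,w(T_p)\le 13\lambda^2/(1-p)$.
\end{lemma}
\begin{proof}
Call a state $s'$ {\em heavy} if $|F(s')|>2\lambda/p$, and {\em light}
otherwise. If $s'$ is heavy and $m=|F(s')|$, the probability that $T_p$ contains
exactly one element of $F(s')$ is
\[ mp(1-p)^{m-1}\le e\,mp\,e^{-mp}\le 2e^{-mp/2}\le 1/N, \]
because $ye^{-y/2}\le 2/e$ for all $y$. The expected number of heavy states to
which this happens is at most $1$.

If $T$ clears $s$, let $c_s(T)$ be the number of indices $i$ such that
$T\cap F(s')=\{i\}$ for some light $s'\prec s$. Otherwise let $c_s(T)=0$.
We have shown that $\Ex\,w(T_p)\le 1+\Ex\max_s c_s(T_p)$.

Fix $s$ and $j\ge1$. Consider the pairs $(T,J)$ where $J$ is a set of $j$
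indices counted by $c_s(T)$, and put $T'=T\setminus J$. The family
\[ \mathcal F=\{F(s')\mid s'\prec s,\ s'\text{ light},\ F(s')\cap T'=\emptyset\} \]
is determined by $T'$. The set $J$ meets all members of $\mathcal F$, and no
proper subset of $J$ does. For a given $T'$ there are at most $(2\lambda/p)^j$
such sets, by the usual branching argument. Indeed, $J$ may be listed by
repeatedly taking the first member of $\mathcal F$ not yet met and choosing in
it an element of $J$. By minimality, this does not stop before all of $J$ is
listed. Moreover $\Pr(T_p=T)=\Pr(T_p=T')\,(p/(1-p))^j$. Summing over the pairs,
\[ \Ex\binom{c_s(T_p)}{j}\le\mu^j,\qquad\text{where }\mu=\frac{2\lambda}{1-p}>1. \]
Every integer $c\ge0$ satisfies $(c/j)^j\le1+\binom cj$. Therefore
$\Ex\max_s(c_s(T_p)/j)^j\le 2N\mu^j$ and, by Jensen's inequality,
$\Ex\max_sc_s(T_p)\le j\mu(2N)^{1/j}$. With
$j=\lceil\lambda\rceil\le2\lambda$ this is at most $4e\lambda^2/(1-p)$.
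Finally, $1\le(13-4e)\lambda^2$, since $\lambda\ge\ln2$.
\end{proof}

\begin{theorem}[Degree and retractions]
\label{th:degree}
If the finite preferential model $W$ has $N$ states and degree $d$, then for
every $n\ge1$
\[ \min(d,n)\le u(W,n)\le 2+52\,d\,\ln^2(2N)\,\ln n. \]
\end{theorem}
\begin{proof}
Let $k=\min(d,n)$, take a $k$-system and put $V=A\cup\bigcup_jY_j$. Use the
facts $V\setminus Y_i$, together with $n-k$ copies of {\bf true}. Just before
$V\setminus Y_i$ arrives, the remaining worlds include $A\cup Y_i$. Just after,
they include $x_i$ and lie in $V\setminus Y_i$. So $x_i$ enters, and there are
$k$ retractions in every order.

For the upper bound we may suppose $n\ge2$. Give the facts independent arrival
times, uniform in $[0,1]$, and let $T_p$ be the set of those that have arrived
by time $p$. Given that fact $i$ arrives at time $p$, it causes a retraction
with probability
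$\Pr(i\in\Piv(T_p\cup\{i\}))=\Pr(i\in\Piv(T_p))/p$.
On average, two facts arrive outside $[1/n,1-1/n]$. The expected number of
retractions is therefore at most
\begin{equation}
2+\int_{1/n}^{1-1/n}\frac{\Ex\,|\Piv(T_p)|}{p}\,dp. \label{eq:back}
\end{equation}
One concludes by lemmas~\ref{le:piv} and~\ref{le:tail}, since
\begin{equation}
\int_{1/n}^{1-1/n}\frac{dp}{p(1-p)}=2\ln(n-1)\le2\ln n. \label{eq:int}
\end{equation}
\end{proof}

\section{Reasoning with Negation Rationality}
\label{sec:nr}

\subsection{A bound in terms of worlds}
The weakest of the three rules of \cite{KLM} may be written as follows.
\begin{equation}
\frac{\alpha\NI\beta}
     {\alpha\wedge\gamma\NI\beta\ \text{ or }\ \alpha\wedge\neg\gamma\NI\beta}
\qquad\text{({\bf Negation Rationality})}
\end{equation}
We shall show that it saves a logarithm in theorem~\ref{th:degree}, and makes
the number of states irrelevant.

\begin{definition}
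A {\em key} of a world $x$ is a set $D\subseteq\Omega\setminus\{x\}$, minimal
for inclusion, such that $\Omega\setminus D$ does not block $x$.
\end{definition}

Every world has a key. A world $x\in A$ is normal in $A$ iff $A$ is disjoint
from some key of $x$.

\begin{lemma}
\label{le:keys}
In a model that obeys {\bf Negation Rationality}, keys of distinct worlds are
comparable for inclusion. Such a model obeys $2$-{\bf Monotonicity}.
\end{lemma}
\begin{proof}
Suppose $D$ and $D'$ are incomparable keys of $x\ne x'$. By their minimality,
$V=\Omega\setminus(D\cap D')$ blocks both worlds. Split $V$ into a part
$V_1\subseteq\Omega\setminus D$ that contains $x$ and a part
$V_2\subseteq\Omega\setminus D'$ that contains $x'$. Then $x\in C(V_1)$ and
$x'\in C(V_2)$, and the rule fails for $\alpha=V$, $\gamma=V_1$ and
$\beta=\Omega\setminus\{x,x'\}$.

In a $2$-system, $x_1$ has a key that meets $Y_1$ and not $Y_2$, and $x_2$ has
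one that meets $Y_2$ and not $Y_1$. These keys would be incomparable.
\end{proof}

\begin{theorem}
\label{th:nr}
If the finite preferential model $W$ has $M$ worlds and obeys {\bf Negation
Rationality}, then $u(W,n)\le5+4(1+\ln M)\ln n$.
\end{theorem}
\begin{proof}
Choose one key $D_x$ for each world $x$. By lemma~\ref{le:keys} these sets form
a chain, so we may order $\Omega$ linearly in such a way that all of them are
initial segments. Call the first world that satisfies the facts received so far,
if there is one, the {\em leader}.

Fix an order of arrival. Let $t_1<\cdots<t_R$ be the retractions, let $x_r$
enter at step $t_r$, and let $D_r$ be a key of $x_r$ disjoint from $A_{t_r}$.
The worlds $x_r$ are distinct, and $A_t$ meets every key of $x_r$ when $t<t_r$.
Let $r<R$. Since $A_{t_r}$ meets $D_{r+1}$ and not $D_r$, lemma~\ref{le:keys}
gives $D_r\subsetneq D_{r+1}$. We cannot have $D_{r+1}\subseteq D_{x_r}$, for one
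key of $x_r$ would then be strictly included in another. Hence
$D_{x_r}\subseteq D_{r+1}$. The initial segment $D_{x_r}$ therefore meets
$A_{t_r-1}$ and not $A_{t_{r+1}}$, and a leader is excluded at one of the steps
$t_r,\ldots,t_{r+1}$. Taking $r=1,3,5,\ldots$, we get $R\le2E+1$, where $E$ is
the number of steps that exclude the leader.

It remains to estimate $E$, for $n\ge2$. Use arrival times as before. Let $f(T)$
be the number of facts of the whole list that are false in the leader of $A_T$,
or $0$ if $A_T$ is empty. Fact $i$ can be false in the leader of $A_{T_p}$ only
if $i\notin T_p$. So the probability that it is, divided by $1-p$, is the
probability that fact $i$ excludes the leader given that it arrives at time $p$.
It follows that
\[ \Ex\,E\le2+\int_{1/n}^{1-1/n}\frac{\Ex\,f(T_p)}{1-p}\,dp. \]
A world that falsifies more than $y$ facts is in $A_{T_p}$ with probability at
most $e^{-py}$. Hence
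$\Ex\,f(T_p)\le\int_0^\infty\min(1,Me^{-py})\,dy=(1+\ln M)/p$, and
(\ref{eq:int}) gives $\Ex\,E\le2+2(1+\ln M)\ln n$.
\end{proof}

\subsection{Examples: chains and ladders}
The first two parts of the next theorem show that no logarithmic factor can be
removed from theorems~\ref{th:nr} and~\ref{th:degree}. The third shows that
states cannot be replaced by worlds in theorem~\ref{th:degree}.

\begin{theorem}
\label{th:sharp}
For every large enough $m$ there are:
\begin{enumerate}
\item a linearly ordered model $W$ with $2^{O(m)}$ states, and an
$n\le2^{O(m)}$, such that $u(W,n)\ge m^2/2$;
\item a model $W$ of degree $1$ with $2^{O(m)}$ states, and an $n\le2^{O(m)}$,
such that $u(W,n)\ge m^3/2$;
\item a model $W$ of degree $1$ with $2m$ worlds such that $u(W,m)=m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Independent arrival times with any common continuous distribution produce a
uniformly random order.

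For the first part, take worlds $(r,B)$, where $1\le r\le m$,
$B\subseteq\{1,\ldots,2m\}$ and $|B|<m$. Order them by $r$, then by $|B|$, then
arbitrarily, and put one more world on top. For each $r$ and each $b\le2m$, take
$g_r=5^{m-r}$ copies of the fact that excludes exactly the worlds $(r,B)$ with
$b\notin B$. Call the arrival of the first of these copies a {\em hit} of phase
$r$. Until the $m$-th hit of phase $r$, the least remaining world $(r,B)$ is the
one where $B$ is the set of the $b$ that have been hit. After that hit none
remains.

Let the arrival times be exponential of rate $1$. The $m$-th hit of phase $r$
comes at a time $\tau_r$ with
$\Ex\,\tau_r=\sum_{j<m}1/(g_r(2m-j))\le1/g_r$. The time
$\sigma_r=\max_{r'<r}\tau_{r'}$, with $\sigma_1=0$, is independent of phase $r$
and has mean at most $1/(4g_r)$. On average, at most
$2m\,g_r\,\Ex\,\sigma_r\le m/2$ hits of phase $r$ come before $\sigma_r$. Each of
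the first $m$ hits that comes after $\sigma_r$ excludes the least remaining
world and is a retraction. So each phase contributes at least $m/2$.

For the other parts we use {\em ladders}. Take a set $Y$ of worlds, each
labeling one minimal state, and non-empty families
$\mathcal D_1,\ldots,\mathcal D_q$ of non-empty subsets of $Y$. Add worlds
$x_1,\ldots,x_q$. For each $D\in\mathcal D_v\cup\cdots\cup\mathcal D_q$, put a
state labeled $x_v$ above exactly the states of $D$. A set blocks $x_v$ iff it
meets all these sets $D$. The worlds blocked by a set thus form a final segment
of $x_1,\ldots,x_q$, and there is no $2$-system. Since $Y$ blocks $x_1$, the
degree is $1$.

For the third part, let $|Y|=q=m$, let $\mathcal D_v$ consist of the subsets of
size $v$, and let each fact exclude a different world of $Y$. Then $x_v$ enters
at step $v$.

For the second part, consider the $m^2$ {\em stages} $(r,j)$, with
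$1\le r\le m<j\le2m$, in lexicographic order. Each stage has $3m$ groups of
$64^j$ worlds, and $Y$ is the disjoint union of all groups. For each stage and
each $s$ with $m<s\le2m$, take the family of all unions of $s$ groups of that
stage. List these families by stage and then by $s$. For each world of stage
$(r,j)$, take $g=2^{m-r}$ copies of the fact that excludes only this world.

Let a fact arrive after time $\theta$ with probability $2^{-\theta}$. A group of
stage $(r,j)$ is entirely excluded by time $\theta$ with probability
$(1-2^{-g\theta})^{64^j}$. This is at most $e^{-8}$ at the beginning of the
interval $[(6j-3)/g,(6j+3)/g]$, and at least $7/8$ at its end. These intervals
have disjoint interiors and come in the order of the stages. By Hoeffding's
inequality, with probability $1-m^2e^{-\Omega(m)}$, every stage has lost at most
$m$ groups at the beginning of its interval and at least $2m$ at the end. In this
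event, when a stage loses its $s$-th group, $m<s\le2m$, no later stage has lost
more than $m$ groups, and the corresponding world $x_v$ enters. This gives $m^3$
retractions.
\end{proof}

\section{Models of large degree}
\label{sec:four}
Theorem~\ref{th:degree} alone does not exclude postulates that let the degree
grow, but only very slowly with the number of states. We shall now show that
there are no such postulates.

\subsection{Four sequences of models}
The model $E^1_k$ consists of $k$ unrelated chains of two states, the $i$-th
labeled $y_i$ at the bottom and $x_i$ at the top. All these worlds are distinct.
We call $\{x_i,y_i\}$ the $i$-th {\em pair}. The worlds $y_i$ are free, and a set
blocks $x_i$ iff it contains $y_i$. This is the model of the painting. For
$k=2^v$ it is also the circumscription of one atom with $v$ atoms held fixed.
The counter-example to {\bf Negation Rationality} in \cite{KLM} is essentially
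$E^1_2$.

For $t=2,3,4$ and $i\le k$, define sets of indices by
\[ J^2_i=\emptyset,\qquad J^3_i=\{j\mid j<i\},\qquad J^4_i=\{j\mid j\ne i\}. \]
The model $E^t_k$ is obtained from $E^1_k$ by adding a minimal state labeled with
a new world $z$ and, for each $i$, further states labeled $x_i$: one above $z$,
and one on top of the $j$-th chain for each $j\in J^t_i$. The worlds $z$ and
$y_i$ are free, and
\begin{equation}
B\text{ blocks }x_i\iff z,y_i\in B\text{ and $B$ meets the $j$-th pair for all }
j\in J^t_i. \label{eq:E}
\end{equation}

The models $E^1_k$ and $E^2_k$ have at most $3k+1$ states, and $E^3_k$ and
$E^4_k$ have at most $(k+1)^2$. All four have degree at least $k$: take
$Y_i=\{y_i\}$ and let $A$ consist of the other worlds. Finally, $E^t_k$ is a
minor of $E^t_{k+1}$: discard the last pair if $t=1$, and merge it with $z$
otherwise.

\subsection{Combs}
Our first step is to put systems in a standard form.

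\begin{definition}
A {\em comb} of length $k$ is a model whose worlds are
$z,x_1,y_1,\ldots,x_k,y_k$, all distinct, such that, for every $i$:
\begin{enumerate}
\item[(a)] $z$ and $y_i$ are free;
\item[(b)] a set that does not contain $y_i$ does not block $x_i$;
\item[(c)] a set that contains $z$ and $y_i$ and meets every pair blocks $x_i$.
\end{enumerate}
A comb has {\em type} $t\in\{2,3,4\}$ iff (\ref{eq:E}) holds for all $i$ and all
sets $B$ that contain $z$.
\end{definition}

To {\em shorten} a comb to a set $I$ of indices is to merge all the other pairs
with $z$. The result, with the indices in the same order, is a comb, and it has
type $t$ if the original had.

\begin{lemma}
\label{le:comb}
Consider a system with indices $0,\ldots,k$, and let $V=A\cup\bigcup_jY_j$.
Discard the worlds outside $V$, merge $Y_i$ into one world $y_i$ for each
$i\ge1$, and merge $(A\setminus\{x_1,\ldots,x_k\})\cup Y_0$ into one world $z$.
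The result is a comb of length $k$.
\end{lemma}
\begin{proof}
The set $C(V)$ meets every $Y_i$. Otherwise (\ref{eq:cum}) would give
$C(V)=C(V\setminus Y_i)$, whereas $x_i$ belongs to the second set and not to the
first. This proves (a). Property (b) is part of the definition of a system.

For (c), work in the minor. Let $B$ contain $z$ and $y_i$ and meet every pair,
and put $X=\{x_1,\ldots,x_k\}$. If $y_j\in B$, then $B\cup X$ blocks $x_j$, since
its inverse image includes $A\cup Y_j$. This applies to $j=i$ and to every $j$
such that $x_j\notin B$. Therefore $C(B\cup X)\subseteq B\setminus\{x_i\}$. By
(\ref{eq:cum}), $C(B\cup\{x_i\})=C(B\cup X)$, which does not contain $x_i$.
\end{proof}

The next lemma is the heart of the section. It deals with the sets that
contain $z$.

\begin{lemma}
\label{le:type}
Suppose a class of models is closed under minors and contains combs of all
lengths. Then, for some $t\in\{2,3,4\}$, it contains combs of type $t$ of all
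lengths.
\end{lemma}
\begin{proof}
A {\em pattern} is a word over the letters $\mathsf X,\mathsf Y,\mathsf P,*$ with
exactly one $*$. A {\em placement} of a pattern in a comb assigns increasing
indices to its letters. A letter placed at $j$ {\em removes} $x_j$ if it is
$\mathsf X$, removes $y_j$ if it is $\mathsf Y$, and removes both if it is
$\mathsf P$. A placement with $*$ at $i$ is {\em harmful} iff the set of the
worlds not removed does not block $x_i$. A comb is {\em uniform} iff the
harmfulness of a placement depends only on its pattern.

Shortening a comb to $I$ does not affect the harmfulness of placements within
$I$. Color each set of $r$ indices by the set of the patterns of length $r$ that
are harmful on it. Ramsey's theorem, applied for $r=1,\ldots,R$, shows that the
class contains uniform combs of every length $R$. There are finitely many sets
of patterns of length at most $R$, and a shortened uniform comb is uniform. By
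K\"onig's lemma there is therefore one set $H$ of patterns with the following
property: for every $R$, the class contains a uniform comb of length $R$ in which
a placement is harmful iff its pattern is in $H$.

Let $G$ be the set of the $(a,b)\in\mathbb N^2$ such that no pattern of $H$ has
at most $a$ letters $\mathsf P$ to the left of $*$ and at most $b$ to the right.
The set $G$ is closed downwards, and $(0,0)\in G$ by (c). After reversing the
order of the indices if necessary, one of the following holds.
\begin{itemize}
\item $G=\mathbb N^2$. We put $t=2$ and $a=b=0$.
\item There are $a,b$ such that $(a,b')\in G$ for all $b'$, and
$(a+1,b)\notin G$. We put $t=3$.
\item $G$ has a maximal element $(a,b)$. We put $t=4$.
\end{itemize}
Indeed, if the first and last alternatives fail, then $G$ is infinite and omits
some $(m,m)$. So it includes a whole column or a whole row, say a column, and we
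take for $a$ the last whole column.

If $t\ge3$, then $(a,b)\in G$ and $(a+1,b)\notin G$. So some $\pi\in H$ has
exactly $a+1$ letters $\mathsf P$ on the left and at most $b$ on the right. If
$t=4$, there is also some $\pi'\in H$ with at most $a$ on the left and exactly
$b+1$ on the right. Let $r\ge1$ be at least the length of each pattern just
chosen, and let $\sigma=(\mathsf{XY})^r$. Every word over $\mathsf X,\mathsf Y$
of length at most $r$ is a subsequence of $\sigma$. Given $k$, form the word
\[ \omega=(\sigma\mathsf P)^a\ \sigma\circ\sigma\circ\cdots\circ\sigma\
(\mathsf P\sigma)^b, \]
in which a new symbol $\circ$ occurs $k$ times. Take in the class a uniform comb,
governed by $H$, whose indices are the positions of $\omega$. Discard the worlds
removed by the letters of $\omega$, keep the $k$ pairs at the circles, and merge
everything else with $z$. We claim that this minor is a comb of type $t$.

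Properties (a) and (b) are inherited. Since (c) follows from (\ref{eq:E}), it is
enough to check (\ref{eq:E}) for a set $B$ that contains $z$, $y_i$ and $x_i$.
The inverse image of $B$ is what is left by a placement with $*$ at the $i$-th
circle. If $B$ misses $a'$ pairs before the $i$-th and $b'$ pairs after it, the
pattern of this placement has $a+a'$ letters $\mathsf P$ on the left and $b+b'$
on the right. If $B$ meets all pairs with index in $J^t_i$, then
$(a+a',b+b')\in G$ in each of the three cases, and so $B$ blocks $x_i$.

Suppose now that $t\ge3$ and that $B$ misses the $j$-th pair, with $j<i$. Place
$\pi$ as follows. Its first $a$ letters $\mathsf P$ go on the first $a$ letters
$\mathsf P$ of $\omega$, the next one on the $j$-th circle, and $*$ on the $i$-th
circle. Its remaining letters $\mathsf P$ go on letters $\mathsf P$ of the final
part of $\omega$. Before, between and after these positions there is always a
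copy of $\sigma$, in which the letters $\mathsf X$ and $\mathsf Y$ of $\pi$ are
placed on equal letters. This placement is harmful, and it removes no world of
the inverse image of $B$. Therefore $B$ does not block $x_i$. If $t=4$ and
$j>i$, one argues symmetrically with $\pi'$.
\end{proof}

It remains to deal with the sets that do not contain $z$.

\begin{lemma}
\label{le:z}
A comb of type $t$ and length $k^2$ has $E^t_k$ or $E^1_k$ as a minor.
\end{lemma}
\begin{proof}
Split the indices into $k$ groups $I_1,\ldots,I_k$ of size $k$, and let $P_r$ be
the union of the pairs with index in $I_r$. Suppose some $P_r$ blocks no $x_i$
with $i\in I_r$. Shorten the comb to $I_r$. The result has type $t$, and sets that
do not contain $z$ block nothing. It is equivalent to $E^t_k$.

Otherwise, each $P_r$ blocks some $x_{i_r}$ with $i_r\in I_r$. Discard $z$, and
merge each set $P_r\setminus\{x_{i_r}\}$ into one world. This world is free by
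(a), and it blocks $x_{i_r}$. By (b), no set without it does. The result is
equivalent to $E^1_k$.
\end{proof}

\subsection{Characterization of the classes of bounded degree}
\begin{theorem}[The four obstructions]
\label{th:four}
A class of finite preferential models that is closed under minors has unbounded
degree iff, for some $t\in\{1,2,3,4\}$, it contains $E^t_k$ for every $k$.
\end{theorem}
\begin{proof}
The {\em if} part holds because $E^t_k$ has degree at least $k$. For the
{\em only if} part, lemmas~\ref{le:comb} and~\ref{le:type} provide combs of one
type $t$ and of all lengths. By lemma~\ref{le:z}, for each $k$ the class contains
$E^t_k$ or $E^1_k$. One of the two occurs for infinitely many $k$, and then for
all $k$ by closure under minors.
\end{proof}

The last two sequences were built with quadratically many states. We shall need
to know that, in the absence of the first two, a large degree cannot be had more
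cheaply.

\begin{lemma}
\label{le:sqrt}
If a model with $N$ states has neither $E^1_k$ nor $E^2_k$ as a minor, then its
degree $d$ is at most $k\sqrt{3N}$.
\end{lemma}
\begin{proof}
Suppose $d^2>3k^2N$, and take a $d$-system. For each $i$ and each state $s$
labeled $x_i$, choose a state below $s$ whose label is in $A\cup Y_i$. If this
label is $x_j$, with $j\ne i$, join $i$ and $j$ by an edge. There are at most $N$
edges, and $d\le N$. By Tur\'an's theorem there is an independent set of size at
least $d^2/(3N)>k^2$. Keep $k^2+1$ of its indices and apply lemma~\ref{le:comb}.
In the comb obtained, every state labeled $x_i$ lies above a state labeled $z$,
$y_i$ or $x_i$. So $\{z,y_i\}$ blocks $x_i$ and, by (b), the comb has type $2$.
Lemma~\ref{le:z} gives a contradiction.
\end{proof}

\section{The classification of postulates}
\label{sec:class}

\subsection{The three cases}
Let $\Pi$ be a set of postulates, finite or infinite. We denote by $u_\Pi(N,n)$
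the maximum of $u(W,n)$ over the models with at most $N$ states that obey $\Pi$,
or $0$ if there are none. We say that $\Pi$ {\em admits} $E^t$ iff $E^t_k$ obeys
$\Pi$ for every $k$. We may now state the main result.

\begin{theorem}[Trichotomy]
\label{th:main}
Let $\Pi$ be a set of postulates in the sense of definition~\ref{def:post}.
There is a constant $c$ such that the following hold for all $N,n\ge2$.
\begin{enumerate}
\item If $\Pi$ admits none of $E^1,E^2,E^3,E^4$, then
\[ u_\Pi(N,n)\le c\,\ln^2N\,\ln n. \]
\item If $\Pi$ admits $E^3$ or $E^4$, but neither $E^1$ nor $E^2$, then
\[ \min(n,\lfloor\sqrt N\rfloor-1)\le u_\Pi(N,n)\le c\,\sqrt N\,\ln^2N\,\ln n. \]
\item If $\Pi$ admits $E^1$ or $E^2$, then
\[ \min(n,\lfloor(N-1)/3\rfloor)\le u_\Pi(N,n)\le\min(n,N). \]
\end{enumerate}
The first case occurs iff there is a $k$ such that all finite preferential models
that obey $\Pi$ obey $k$-{\bf Monotonicity}.
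\end{theorem}
\begin{proof}
By lemma~\ref{le:minor}, the class of the models that obey $\Pi$ is closed under
minors. By theorem~\ref{th:four}, the first case occurs iff their degrees are
bounded. Lemma~\ref{le:system} then gives the last sentence, and
theorem~\ref{th:degree} gives the first bound.

In the second case there is a $k$ such that neither $E^1_k$ nor $E^2_k$ is in the
class. The upper bound follows from lemma~\ref{le:sqrt} and
theorem~\ref{th:degree}. The upper bound of the third case is (\ref{eq:triv}).
Both lower bounds follow from theorem~\ref{th:degree}, since $E^t_k$ has degree
at least $k$, and has at most $(k+1)^2$ states for $t=3,4$ and at most $3k+1$
states for $t=1,2$.
\end{proof}

\begin{corollary}
Given a finite set of postulates, one can decide which case of
theorem~\ref{th:main} occurs.
\end{corollary}
\begin{proof}
It is enough to show that a postulate with $r$ letters that fails in some $E^t_k$
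fails for some $k\le2\cdot4^{r+1}$. Given a failing instance, color each world by
the truth values of the letters and of the context. The pairs then come in at
most $4^{r+1}$ colors. Keep the first and the last pair of each color, and
transfer their colors, in order, and that of $z$ if $t\ge2$, to a model
$E^t_{k'}$.

Let $B$ be the set of the worlds of certain colors. We show that $C(B)$ displays
the same colors in both models, so that the instance still fails. This is clear
for free worlds. If a kept $x_i$ is normal in the small model, it is normal in
the large one. Suppose $x_i$ is normal in the large model, and let $i'$ be the
last pair with the color of the $i$-th. If $y_i$ or $z$ is missing from $B$, then
$x_{i'}$ is normal in the small model. Otherwise $B$ misses a pair $j\in J^t_i$.
Its color is not that of the $i$-th pair, because $x_i\in B$. The first pair of
that color is kept, is missed by $B$, and has its index in $J^t_{i'}$. Again
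$x_{i'}$ is normal in the small model.
\end{proof}

\subsection{Horn postulates}
A {\em Horn} postulate infers one assertion from finitely many assertions. All
the rules of the five systems of \cite{KLM} can be put in this form.

\begin{corollary}
\label{co:horn}
If $\Pi$ consists of Horn postulates, then either all finite preferential models
that obey $\Pi$ are monotonic, or $\Pi$ falls in the third case.
\end{corollary}
\begin{proof}
If all worlds of a model are free, then $C$ is the identity and the model is
monotonic. Suppose some model that obeys $\Pi$ has a world $x$ that is not free.
Merging all its other worlds yields $E^1_1$, which therefore obeys $\Pi$. An
assertion holds in $E^1_k$ iff it holds in each of the $k$ chains, and each chain
is equivalent to $E^1_1$. So $E^1_k$ obeys $\Pi$ too.
\end{proof}

\subsection{A rule of the intermediate case}
The empty set of postulates, i.e.\ the system {\bf P}, falls in the third case.
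By lemma~\ref{le:keys}, the three rationality rules of \cite{KLM} fall in the
first. We shall now show that the second case occurs too.

As in \cite{KLM}, write $\beta\le\alpha$ for $\alpha\vee\beta\NI\beta$, to be read
{\em $\beta$ is at least as ordinary as $\alpha$}. Consider the rule
\begin{equation}
\frac{\models\neg((\alpha_1\vee\alpha_2)\wedge(\beta_1\vee\beta_2))\ ,\quad
\beta_1\le\alpha_1\ ,\quad\beta_2\le\alpha_2}
{\beta_1\le\alpha_2\ \text{ or }\ \beta_2\le\alpha_1}. \label{eq:Q}
\end{equation}
It becomes a postulate when the first premise is dropped and each $\alpha_i$ is
replaced by $\alpha_i\wedge\neg\beta_1\wedge\neg\beta_2$.

\begin{corollary}
The rule (\ref{eq:Q}) falls in the second case of theorem~\ref{th:main}.
\end{corollary}
\begin{proof}
With $\alpha_i=\{x_i\}$, it fails in $E^1_2$ for $\beta_i=\{y_i\}$, and in $E^2_2$
for $\beta_i=\{y_i,z\}$. Suppose its premises hold in $E^4_k$. Then $\alpha_1$ and
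$\alpha_2$ contain no free world. If $\alpha_1$ is empty, then
$\beta_2\le\alpha_1$. Otherwise let $x_a\in\alpha_1$. By (\ref{eq:cum}),
$C(\beta_1\cup\{x_a\})=C(\alpha_1\cup\beta_1)\subseteq\beta_1$, so $\beta_1$ blocks
$x_a$. By (\ref{eq:E}), $\beta_1$ contains $z$ and meets every pair. If
$x_b\in\alpha_2$, then $x_b\notin\beta_1$, so $y_b\in\beta_1$ and $\beta_1$ blocks
$x_b$. Therefore $\beta_1\le\alpha_2$.
\end{proof}

\section{Summary, future work and conclusion}
For finite preferential models and randomly ordered facts, the amount of updating
is governed, up to logarithmic factors, by the rules of $k$-{\bf Monotonicity}.
Postulates that hold in every context either imply one of these rules, and keep
the updating polylogarithmic, or admit one of four sequences of models. In the
latter event the updating may grow like the square root of the number of states,
or like the number of states itself.

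Several questions are not settled here. We have not classified the rates of growth
inside the first case, nor closed the logarithmic gap in the second. The third
part of theorem~\ref{th:sharp} shows that a classification by the number of worlds
would be a different one; in those terms we have only proved the bound for
{\bf Negation Rationality}. Infinite models are not treated. Neither are the
cumulative systems {\bf C} and {\bf CL}, where (\ref{eq:H}) fails and a world may
enter many times.

Within these limits, the results give a precise form to the suggestion of
\cite{KLM} that rationality postulates reduce updating. They can reduce it
exponentially. For a nonmonotonic reasoner this requires a non-Horn rule, and the
weakest of those proposed in \cite{KLM} is enough.

\end{document}
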